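# Robust Instability Radius for Nearly Rank-Deficient Networks of Unstable Agents: Logarithmic and Fractional-Power Growth

Claude

*Autonomous unpublished manuscript*

**Abstract—** A network of identical unstable agents with multiplicative uncertainty has an infinite robust instability radius (RIR) when its interconnection matrix is singular. We study how fast the RIR diverges along matrices $A_0+\epsilon E$ with $A_0$ singular and nonzero, for strictly proper agents without poles or finite zeros on the imaginary axis. We first prove a determinant lower bound that holds for every nonsingular interconnection. Matching rates are then obtained when the unstable poles are simple and nonreal and $(A_0,E)$ satisfies a generic condition on principal minors. For minimum phase agents of relative degree $r$, the RIR has exact order $\ln^r(1/\epsilon)$, and we find the leading constant when $A_0$ has rank one. For agents with simple right half plane zeros, the full block radius is $\epsilon^{-\alpha+o(1)}$, where $\alpha\in(0,1)$ is given by an extremal problem for harmonic functions. The RIR has the same exponent when $A_0$ has rank one.

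**Index Terms—** Robust instability, strong stabilization, multi-agent systems, fundamental limitations.

## I. Introduction

Coupling and mismatch can bring a population of self-excited units to rest by stabilizing its equilibrium. The robust instability radius $\rho_*$ measures how much mismatch this takes. It is the infimum of the norms of the stable diagonal perturbations that stabilize the network. Finding it is a minimum norm version of strong stabilization [4].

Hara, Hori, Iwasaki, Kao and Khong [1] bound $\rho_*$ from below by small gain quantities, and from above by the radius $\rho_h$ for homogeneous perturbations. Their companion paper [2] gives exact values for certain cyclic and low rank networks of stable agents. For unstable agents, [1, Lemma 1] shows that a semisimple zero eigenvalue of the interconnection matrix makes $\rho_*$ infinite. Barkai, Mirkin and Zelazo [3] found the same obstruction in diffusively coupled systems.

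This leaves open what happens when the matrix is only close to singular. For a pinned Laplacian with pinning gain $\epsilon$, the lower bounds on $\rho_*$ in [1] stay bounded as $\epsilon\to0$, while the upper bound is at least of order $1/\epsilon$. We determine how far these bounds can be improved.

- Theorem 1 is a lower bound that diverges as the matrix becomes singular. It needs no normality, and its constant does not depend on the number of agents.
- Theorem 2 shows that its order $\ln^r(1/\epsilon)$ is exact at every rank, for minimum phase agents with simple nonreal unstable poles and generic $(A_0,E)$. At rank one it also gives the leading constant.
- Theorem 3 shows that, under the same conditions on the poles and on $(A_0,E)$, simple right half plane zeros raise the lower bound to a fractional power of $1/\epsilon$. The exponent is exact for the full block radius at every rank, and for $\rho_*$ at rank one.

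In the setting of Theorem 2, the protection given by rank deficiency is therefore very fragile. A change of the matrix that is exponentially small in $\rho^{1/r}$ lowers the RIR from infinity to $\rho$.

Near cancellations have been studied through the order of stable controllers [5] and through measures of approximate fixed modes [6]. We know of no earlier determination of the rates above. Our lower bounds use the harmonic function method of [7], [8], and our units are built by logarithmic interpolation as in [9]. The main new step realizes a prescribed unit as the characteristic function of a diagonally perturbed network, with norm bounds that survive the loss of rank. Its finite-dimensional part uses the idea behind Friedland's solution of the multiplicative inverse eigenvalue problem [10].

Section II states the problem, and Section III reduces it to the construction of a scalar unit. Section IV gives the general lower bounds. Section V proves the sharp rates and works out an example. Two technical proofs are placed in the Appendix.

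**Notation:** ORHP and CRHP denote the open and closed right half planes. $\mathcal H_\infty$ is the algebra of bounded holomorphic functions on the ORHP that are real on the real axis, and $\mathcal{RH}_\infty$ consists of its rational elements. A *unit* is an invertible element of $\mathcal H_\infty$. The norm $\|\cdot\|$ of a function is its essential supremum on the imaginary axis. The singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_n$, and $A[S]$ is the principal submatrix indexed by $S$. We write
$$c_S:=\prod_{i\in S}c_i,\qquad x_+:=\max(x,0),\qquad P_s(\omega):=\frac{\Re s}{|s-j\omega|^2},\qquad L:=\ln\frac1\epsilon .$$
The symbol $\asymp$ means equality up to bounded positive factors.

## II. Problem Formulation

### A. Agents and Perturbations

Consider $n$ agents $(1+\delta_i)h$ coupled through $A\in\mathbb R^{n\times n}$. This is the multiplicative model of [1] with weight $w_m=1$. Put $\Delta=\operatorname{diag}(\delta_i)$ and $C:=I+\Delta$. The network is internally stable in the sense of [1] exactly when
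$$Y:=(I-hCA)^{-1}h$$
is stable. Indeed, $Y$ is one of the closed-loop maps, and the others are affine in $Y$ with stable coefficients.

Let $\rho_f\le\rho_*\le\rho_h$ be the infima of $\|\Delta\|$ over stabilizing $\Delta\in\mathcal{RH}_\infty^{n\times n}$ that are, respectively, arbitrary, diagonal, and of the form $\delta I$. The following assumption is in force throughout.

**Assumption 1.** The function $h$ is real rational and strictly proper. It has an ORHP pole, and it has no pole or finite zero on the imaginary axis.

Let $\mathcal P$ and $\mathcal Z$ be the sets of ORHP poles and zeros of $h$, and let $h(s)\sim h_\infty s^{-r}$ at infinity. Counting multiplicities, define
$$M(s):=\prod_{p\in\mathcal P}\frac{s-p}{s+\bar p},\qquad N:=Mh .$$
These are coprime in $\mathcal{RH}_\infty$. On the imaginary axis, $|M|=1$ and $|N(j\omega)|\asymp(1+|\omega|)^{-r}$.

The sharp rates concern agents whose instability is oscillatory.

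**Assumption 2.** The poles in $\mathcal P$ are simple and nonreal. The zeros in $\mathcal Z$, if any, are simple.

### B. Nearly Rank-Deficient Interconnections

Let $A_\epsilon=A_0+\epsilon E$ with $\epsilon\downarrow0$, where $A_0=(a_{il})$ has rank $k$ and $1\le k<n$. By multilinearity of the determinant, the limit
$$\mu_S:=\lim_{\epsilon\to0}\epsilon^{-(|S|-k)_+}\det A_\epsilon[S]$$
exists for every $S\subseteq\{1,\dots,n\}$. Here $\mu_\emptyset=1$.

**Assumption 3.** $\mu_S\ne0$ for every $S$.

This holds generically. Each $\mu_S$ is a polynomial in $E$ and the rank factors of $A_0$, and a diagonal example shows that it is not the zero polynomial. The assumption implies
$$\sigma_1,\dots,\sigma_k\asymp1,\qquad \sigma_{k+1},\dots,\sigma_n\asymp\epsilon, \tag{1}$$
because the last $n-k$ singular values are $O(\epsilon)$ and $|\det A_\epsilon|\asymp\epsilon^{n-k}$. Two standard families satisfy it.

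- $A_0$ has rank one, its diagonal entries are all positive or all negative, and $E=I$. Then $\mu_S=\sum_{i\in S}a_{ii}$ for $S\neq\emptyset$.
- $A_0$ is the Laplacian of a strongly connected weighted digraph, and $E\neq0$ is diagonal and nonnegative. Then $k=n-1$, and $\mu_S>0$ by the matrix-tree theorem.

**Remark 1.** Rouché's theorem gives $1+\rho_h\ge1/(|\lambda|\,\|h\|)$ for every eigenvalue $\lambda$ of $A$. In both families, $\rho_h$ is therefore at least of order $1/\epsilon$. The lower bounds $\|G\|_\infty^{-1}$ and $\varrho_p$ of [1, Theorem 1] are at most $\|\lambda h/(1-\lambda h)\|^{-1}$ for every eigenvalue $\lambda$. They stay bounded in both families, since $A_0$ has a nonzero eigenvalue.

## III. Basic Stability Analysis

### A. The Characteristic Function

Define $\chi_C:=\det(MI-NCA)$. At the poles $p\in\mathcal P$ and zeros $z\in\mathcal Z$,
$$|\chi_C(p)|\le|N(p)|^n\|C\|^n|\det A|,\qquad \chi_C(z)=M(z)^n. \tag{2}$$
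If $C=\operatorname{diag}(c_i)$, expansion in principal minors gives
$$\chi_C=\sum_{S}M^{n-|S|}(-N)^{|S|}c_S\det A[S]. \tag{3}$$

**Proposition 1.** *A perturbation $\Delta\in\mathcal{RH}_\infty^{n\times n}$ stabilizes the network if and only if $\chi_C$ is a unit. The radii $\rho_f$ and $\rho_*$ do not change if perturbations with entries in $\mathcal H_\infty$ that make $\chi_C$ a unit are also admitted.*

*Proof.* Let $F=(MI-NCA)^{-1}$. Then $NF=Y$ and $MF=I+CAY$. By coprimeness, $Y$ is stable exactly when $F$ is, and this proves the first claim.

For the second, let $\phi_t(s)=(s+t)/(1+ts)$ with $0<t<1$. This is a dilation in the disk variable $(1-s)/(1+s)$. As $t\to0$, we have $M\circ\phi_t\to M$ and $N\circ\phi_t\to N$ uniformly. Hence $\chi_{C\circ\phi_t}-\chi_C\circ\phi_t\to0$ uniformly, and $\chi_{C\circ\phi_t}$ is a unit for small $t$. The function $\Delta\circ\phi_t$ has norm at most $\|\Delta\|$ and is the uniform limit of its Taylor polynomials in the disk variable. These are real rational, and they are diagonal if $\Delta$ is. ∎

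### B. Assigning the Characteristic Function

By (2), a nearly singular $A$ forces $\chi_C$ to be small at the unstable poles. The next lemma is a converse: a unit that is small enough there can be realized by a diagonal perturbation of controlled norm.

**Lemma 1.** *Let Assumptions 2 and 3 hold, let $A=A_\epsilon$, and put $m=n-k+1$. For each small $\epsilon$, let $\chi$ be a unit with $\xi:=(\chi-M^n)/N\in\mathcal H_\infty$, and set*
$$\tau:=\max_{p\in\mathcal P}|\epsilon^{1-m}\chi(p)|^{1/m},\qquad \kappa:=1+\tau+\|\xi\|.$$
*Suppose that $\epsilon\kappa L\to0$. If $k\ge2$, suppose also that $\mathcal Z=\emptyset$ and $\tau\to0$. Then, for all small $\epsilon$, there is a diagonal $C$ over $\mathcal H_\infty$ with $\chi_C=\chi$ and $\|C\|=O(\kappa)$. If $k=1$, it satisfies*
$$\|C\|\le\frac{\|\xi\|}{\sum_i|a_{ii}|}+O(\tau)+o(\kappa). \tag{4}$$

*Proof.* The proof is given in Appendix A. ∎

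We fix two objects for the constructions below.

First, with $q=|\mathcal P\cup\mathcal Z|$, let $\mathcal V$ be the space of real polynomials of degree less than $q$, divided by $(s+1)^{q+nr}$. Any conjugate-symmetric data on $\mathcal P\cup\mathcal Z$ are interpolated by a unique $\varphi\in\mathcal V$. Its norm is comparable to the size of the data, and $|\varphi|=O(\|\varphi\|\,|N|^n)$ on the imaginary axis. Unspecified data are taken to be zero.

Second, any real Taylor polynomial at infinity can be matched by a polynomial in $1/(s+1)$. We may thus fix $\varphi_0\in\mathcal{RH}_\infty$ such that the unit $\chi_0:=\exp\varphi_0$ satisfies $\chi_0=M^n+O(s^{-nr})$ at infinity.

## IV. Lower Bounds on the RIR

The results of this section use only Assumption 1.

**Theorem 1.** *There is a constant $B_h>0$, depending only on $h$, such that for every $n$ and every nonsingular $A\in\mathbb R^{n\times n}$,*
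$$1+\rho_*\ \ge\ 1+\rho_f\ \ge\ \frac{B_h}{\sigma_1}\left(\ln\frac{\sigma_1}{|\det A|^{1/n}}\right)^{r}. \tag{5}$$

*Proof.* Let $C$ be stabilizing and put $x=\|C\|\sigma_1$. We have $x\ge1/\|h\|$. Otherwise $\det(MI-tNCA)$ would have no zero on the extended imaginary axis for $0\le t\le1$, and $\chi_C$ would have as many ORHP zeros as $M^n$.

All constants $B_i$ below depend only on $h$. Choose $B_0$ with $|N(s)|\le B_0|s|^{-r}$ on the CRHP. Let $\zeta=B_1x^{1/r}$, where $B_1$ is so large that
$$\zeta\ge1,\qquad |M(\zeta)|\ge\tfrac12,\qquad x|N(\zeta)|\le\tfrac14 .$$
Then $|\chi_C(\zeta)|\ge4^{-n}$.

Let $\psi\ge0$ be the bounded harmonic extension of $\ln(1+x|N(j\omega)|)$. The function $u=\psi-\frac1n\ln|\chi_C|$ is bounded and harmonic. It is nonnegative on the imaginary axis, and hence everywhere. The substitution $\omega=\zeta t$ in the Poisson integral gives
$$u(\zeta)\le\ln4+\frac1\pi\int_{\mathbb R}\frac{\ln(1+B_0B_1^{-r}|t|^{-r})}{1+t^2}\,dt=:B_2 .$$
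Fix $p\in\mathcal P$. Since $P_p(\omega)\le B_3/(1+\omega^2)\le B_3\zeta P_\zeta(\omega)$, we obtain $u(p)\le B_1B_2B_3x^{1/r}$. On the other hand, (2) gives
$$u(p)\ge\ln\frac{\sigma_1}{|\det A|^{1/n}}-\ln(x|N(p)|).$$
Now use $\ln(x|N(p)|)\le r(x|N(p)|)^{1/r}$ and $\|C\|\le1+\|\Delta\|$. ∎

A real unstable pole can force much faster growth. This is why Assumption 2 excludes such poles.

**Proposition 2.** *If $h$ has a simple real ORHP pole and $A$ is symmetric positive definite, then $1+\rho_*\ge B'_h/\sigma_n$, where $B'_h>0$ depends only on $h$.*

*Proof.* Let $C$ be diagonal and stabilizing. For real $s\ge0$, the matrix $M(s)A^{-1}-N(s)C(s)$ is real, symmetric and nonsingular. It tends to $A^{-1}$ at infinity, so it is positive definite for all $s\geq0$. Choose $s_0>0$ with $M(s_0)<0$ and $N(s_0)\neq0$. Testing with an eigenvector of $A$ for $\sigma_n$ gives $|N(s_0)|\,\|C\|>|M(s_0)|/\sigma_n$. ∎

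## V. Nearly Rank-Deficient Case

From now on $A=A_\epsilon$. Implied constants may depend on $h$, $A_0$, $E$ and fixed auxiliary choices, but not on $\epsilon$.

### A. Minimum Phase Agents

Two constants enter the asymptotic formula. The first depends only on the unstable poles:
$$\theta:=\inf\Big\{\nu(\mathbb R):\ \nu\text{ is an even positive measure and }\textstyle\int P_p\,d\nu\ge1\ \ \forall p\in\mathcal P\Big\}.$$
Since each $P_p$ is positive and bounded, $0<\theta<\infty$.

The second depends only on $r$. Call $d\in\mathcal H_\infty$ *admissible* if $\Phi(w):=1-w^rd(w)$ has no ORHP zero and $e^w\Phi(w)/(1+w)^r$ is bounded on the ORHP. Let $\gamma_r$ be the infimum of $\|d\|$ over admissible $d$. Lemma 2 in Appendix B shows that $0<\gamma_r<\infty$ and $\gamma_1=2/\pi$.

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let $\mathcal Z=\emptyset$.*

*(a) For every rank $k$, we have $\rho_f\asymp\rho_*\asymp\ln^r(1/\epsilon)$.*

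*(b) If $k=1$, then*
$$\lim_{\epsilon\downarrow0}\frac{\rho_*}{\ln^r(1/\epsilon)}=\frac{\gamma_r\,\big((n-1)\theta\big)^r}{|h_\infty|\sum_i|a_{ii}|}. \tag{6}$$

*Proof.* The lower bound in (a) follows from (1) and (5).

*Upper bounds.* Fix $T>(n-k)\theta$ and an admissible $d$ with $d(w)\to0$ as $|w|\to\infty$. By Lemma 2, $\|d\|$ can be taken arbitrarily close to $\gamma_r$. By the definition of $\theta$, there are a compactly supported even positive measure $\nu$ of mass $T$ and a small $t>0$ such that
$$f(s):=\int\frac{d\nu(\omega)}{s+t-j\omega}$$
satisfies $\Re f(p)>n-k$ for all $p\in\mathcal P$. Moreover, $\Re f>0$ on the CRHP, and $sf(s)\to T$ at infinity.

Set $\chi=\chi_0\cdot\Phi(Lf)$. This function is continuous and zero-free on the CRHP and tends to 1 at infinity, so it is a unit. Admissibility gives
$$|\chi(p)|=O(L^r\epsilon^{\Re f(p)})=o(\epsilon^{n-k}),$$
so $\tau\to0$ in Lemma 1. Next,
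$$\xi=\frac{\chi_0-M^n}{N}-L^r\,\frac{\chi_0f^r}{N}\,d(Lf).$$
The first term is a fixed element of $\mathcal H_\infty$. The factor $\chi_0f^r/N$ is bounded on the CRHP and tends to $T^r/h_\infty$ at infinity. The factor $d(Lf)$ is bounded by $\|d\|$, and as $\epsilon\to0$ it tends to zero uniformly on bounded subsets of the CRHP. Therefore
$$\limsup_{\epsilon\to0}\|\xi\|/L^r\le\|d\|\,T^r/|h_\infty| .$$
Lemma 1 and Proposition 1 give $\rho_*=O(L^r)$. If $k=1$, apply (4) and let $T\downarrow(n-1)\theta$ and $\|d\|\to\gamma_r$. This gives the upper bound in (6).

*Lower bound in (b).* Take a sequence $\epsilon\to0$ and stabilizing rational diagonal $C$ with $\|C\|/L^r\to\kappa_0<\infty$. By (3), uniformly on the CRHP,
$$\chi_C=M^n-M^{n-1}N\sum_ia_{ii}c_i+o(1). \tag{7}$$
By Montel's theorem, we may assume that each $L^{-r}c_i(L/w)$ converges locally uniformly on the ORHP. Then
$$\chi_C(L/w)\to\Phi(w)=1-w^rd(w),\qquad \|d\|\le\kappa_0|h_\infty|\sum_i|a_{ii}|. \tag{8}$$
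The limit is not identically zero, so it is zero-free by Hurwitz's theorem.

By (7), there is a constant $B$ for which
$$u(s):=\ln\frac{B\,|1+L/(s+1)|^r}{|\chi_C(s)|}\ge0 .$$
For each $\epsilon$ this function is bounded and harmonic. Thus $u(s)=\int P_s\,d\nu$ with the even positive measure $d\nu=u(j\omega)\,d\omega/\pi$. From (8) we have $u(L)=O(1)$. From (2) we have $u(p)\ge(n-1)L-O(\ln L)$ for every $p\in\mathcal P$.

For $|\omega|>\sqrt L$, the ratio $P_p(\omega)/P_L(\omega)$ is bounded independently of $L$. These frequencies therefore contribute $O(u(L))=O(1)$ to $u(p)$. With $T=(n-1)\theta$, the definition of $\theta$ yields
$$\nu([-\sqrt L,\sqrt L])\ge(T-o(1))L .$$
For fixed $w$, we have $LP_{L/w}(\omega)\to\Re w$ uniformly on this interval. Hence $\liminf u(L/w)\ge T\Re w$, which means that
$$|\Phi(w)|\le B|1+w|^re^{-T\Re w}.$$
Thus $T^{-r}d(w/T)$ is admissible, and $\|d\|\ge\gamma_rT^r$. Comparison with (8) completes the proof. ∎

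### B. Nonminimum Phase Agents

A zero of $h$ fixes the value of $\chi_C$ at a finite point. This limits how small $\chi_C$ can be at the poles. For $\mathcal Z\neq\emptyset$, define
$$K:=\sup\Big\{\min_{p\in\mathcal P}u(p):\ u\ge0\text{ harmonic on the ORHP},\ u(\bar s)=u(s),\ u|_{\mathcal Z}=1\Big\}.$$
The constant function shows that $K\ge1$, and Harnack's inequality shows that $K<\infty$.

**Theorem 3.** *Let Assumptions 2 and 3 hold, let $\mathcal Z\ne\emptyset$, and put*
$$\alpha:=\frac{n-k}{n-k+kK}.$$
*Then $\rho_*\ge\rho_f=\epsilon^{-\alpha+o(1)}$. If $k=1$, then also $\rho_*=\epsilon^{-\alpha+o(1)}$.*

*Proof.* For $0<\beta<1$, put $K_\beta=(n-k)(1-\beta)/(k\beta)$. This decreases strictly in $\beta$, and $K_\alpha=K$.

*Lower bound.* Suppose that stabilizing $C$ with $\|C\|\le\epsilon^{-\beta}$ exist along a sequence $\epsilon\to0$. Apply Hadamard's inequality in a basis of right singular vectors of $A$. With (1), it gives
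$$\|\chi_C\|\le\prod_i(1+\epsilon^{-\beta}\sigma_i\|N\|)\le B\epsilon^{-k\beta}$$
for a constant $B$. The functions
$$u=\frac1{k\beta L}\ln\frac{B\epsilon^{-k\beta}}{|\chi_C|}$$
are nonnegative, symmetric and harmonic. By (2), $u\to1$ on $\mathcal Z$, and $\liminf u\ge K_\beta$ on $\mathcal P$. Harnack's inequality provides a locally uniformly convergent subsequence. Its limit shows that $K_\beta\le K$, so $\beta\ge\alpha$.

*Construction of a unit.* Fix $\beta\in(\alpha,1)$, so that $K_\beta<K$. We first find $g\in\mathcal{RH}_\infty$ with
$$g=O(s^{-nr}),\qquad \Re g\le1\text{ on the CRHP},\qquad \Re g|_{\mathcal Z}=0,\qquad \Re g|_{\mathcal P}<1-K_\beta. \tag{9}$$
Take $u$ as in the definition of $K$, with $u>K_\beta$ on $\mathcal P$. Write $u=\Re f$, where $f$ is holomorphic and real on the real axis. The function $b=(1-f)/(1+f)$ satisfies $|b|<1$. It is a locally uniform limit of functions $b_l\in\mathcal{RH}_\infty$ with $\|b_l\|<1$ and $b_l=O(s^{-nr})$: approximate as in Proposition 1, and multiply by $(1+s/l)^{-nr}$.

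The functions $g_l=2b_l/(1+b_l)$ satisfy $\Re g_l<1$ and converge to $1-f$. Let $\varphi_l\in\mathcal V$ interpolate $\Re g_l$ on $\mathcal Z$. Then $\|\varphi_l\|\to0$, and $g=(g_l-\varphi_l)/(1+\|\varphi_l\|)$ satisfies (9) for large $l$.

Now set
$$\chi=\chi_0\exp(\varphi+k\beta Lg),$$
where $\varphi\in\mathcal V$ is chosen so that $\chi=M^n$ on $\mathcal Z$. This can be done with $\|\varphi\|=O(1)$. At a nonreal zero, $g(z)$ is imaginary and $\varphi(z)$ matters only modulo $2\pi j$. At a real zero, $g(z)=0$, and $M(z)>0$ by Assumption 2.

The function $\chi$ is a unit. From (9) and the inequality $|e^x-1|\le|x|\max(1,e^{\Re x})$, we get
$$|\chi|=O(\epsilon^{n-k-n\beta})\text{ on }\mathcal P,\qquad |\chi-M^n|=O(L\epsilon^{-k\beta}|N|^n)\text{ on }j\mathbb R. \tag{10}$$
Also, $\chi^{(l)}=O(L^l|\chi|)$ on $\mathcal P\cup\mathcal Z$ for each fixed $l$.

*Diagonal realization for $k=1$.* By (10), Lemma 1 applies with $\tau=O(\epsilon^{-\beta})$ and $\|\xi\|=O(L\epsilon^{-\beta})$. Hence $\rho_*=O(L\epsilon^{-\beta})$.

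*Full block realization for every $k$.* Put $\kappa=\epsilon^{-\beta}$, and let $\lesssim$ denote inequality up to a constant times a fixed power of $L$. We claim that there are $y_i\in\mathcal H_\infty$ with
$$\chi=M^n+\sum_{i=1}^ny_iM^{n-i}N^i,\qquad \|y_i\|\lesssim\kappa^i\sigma_1\cdots\sigma_i. \tag{11}$$
Choose $y_1,\dots,y_{k-1}\in\mathcal V$ successively so that $\chi-M^n-\sum_{i<k}y_iM^{n-i}N^i$ vanishes to order $k$ on $\mathcal Z$. Choose $y_n,\dots,y_{k+1}\in\mathcal V$ successively so that $\chi-\sum_{i>k}y_iM^{n-i}N^i$ vanishes to order $n-k$ on $\mathcal P$. Since the poles and zeros are simple, these are nonsingular triangular systems whose coefficients do not depend on $\epsilon$. The derivative bounds give
$$\|y_i\|\lesssim1\quad(i<k),\qquad \|y_i\|\lesssim\epsilon^{n-k}\kappa^n\le\epsilon^{i-k}\kappa^i\le\kappa^k\quad(i>k).$$
The remainder $\chi-M^n-\sum_{i\ne k}y_iM^{n-i}N^i$ is divisible by $M^{n-k}N^k$ in $\mathcal H_\infty$. On the imaginary axis its modulus is $\lesssim\kappa^k|N|^n$. Taking $y_k$ to be the quotient and using (1) proves (11).

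Let $X$ be the matrix with entries
$$X_{1i}=-\frac{y_i}{\kappa^{i-1}\sigma_1\cdots\sigma_{i-1}},\qquad X_{i+1,i}=\kappa\sigma_i,$$
and zeros elsewhere. It is a scaled companion matrix, so $\det(MI-NX)=\chi$. Its $i$th column has norm $\lesssim\kappa\sigma_i$. Take a real singular value decomposition $A=UDV^{\mathsf T}$, and set $C=VXD^{-1}U^{\mathsf T}$. Then $\chi_C=\chi$ and $\|C\|\lesssim\epsilon^{-\beta}$.

Letting $\beta\downarrow\alpha$ proves both upper bounds. ∎

### C. An Example

Consider the all-to-all network $A_\epsilon=\mathbf 1\mathbf 1^{\mathsf T}+\epsilon I$ and the agents
$$h_\pm(s)=\frac{s\pm1}{s^2-s+1}.$$
They have the same poles $p,\bar p$ and the same gain at every frequency. Put
$$\bar P(\omega):=\frac{P_p(\omega)+P_{\bar p}(\omega)}2=\frac{\omega^2+1}{2(\omega^4-\omega^2+1)} .$$
Then $\theta=1/\max\bar P=4\sqrt3-6$. For $h_-$, the Herglotz representation of positive harmonic functions gives $K=\sup_\omega\bar P(\omega)/P_1(\omega)=2$. Theorems 2 and 3 and Proposition 2 yield the following rates.

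| Agent | Growth of $\rho_*$ as $\epsilon\downarrow0$ |
|---|---|
| $h_+$ | $(1+o(1))\,\dfrac{2(n-1)(4\sqrt3-6)}{\pi n}\,\ln\dfrac1\epsilon$ |
| $h_-$ | $\epsilon^{-(n-1)/(n+1)+o(1)}$ |
| $1/(s-1)$ | at least of order $1/\epsilon$ |

The matrix is symmetric, so [1, Theorem 1] applies. In all three rows, its lower bounds on $\rho_*$ stay bounded and its upper bound is at least of order $1/\epsilon$.

**Remark 2.** The stabilized networks are necessarily sensitive to disturbances. Since $Y(p)=-(C(p)A)^{-1}$, every stabilizing $C$ gives $\|Y\|\ge1/(\sigma_n\|C\|)$. The RIR records only the loss of instability, and does not reflect this gain.

## VI. Conclusion

We have quantified the divergence of the RIR as a network of unstable agents loses rank. Under Assumptions 1–3, the determinant bound of Theorem 1 has the exact order for minimum phase agents, so no general lower bound can grow faster. Right half plane zeros raise the lower bound to a fractional power. For agents with such zeros and $k\ge2$, we have determined the exponent of $\rho_f$ but proved only a lower bound for $\rho_*$. Whether the two exponents agree in that case remains open.

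## Appendix

### A. Proof of Lemma 1

Split the agents into $\mathcal J=\{1,\dots,k-1\}$ and $\mathcal I=\{k,\dots,n\}$, so that $|\mathcal I|=m$.

*Step 1: Fixed perturbations on $\mathcal J$.* If $k=1$, put $\ell_i=\operatorname{sign}a_{ii}$ and $b=\sum_i|a_{ii}|$.

If $k\ge2$, we choose $c_1,\dots,c_{k-1}$, independent of $\epsilon$ and holomorphic at infinity, so that each
$$b_l:=\sum_{T\subseteq\{1,\dots,l\}}M^{l-|T|}(-N)^{|T|}c_T\,\mu_{T\cup\{l+1,\dots,k\}},\qquad 0\le l<k,$$
is a unit. The function $b_0$ is a nonzero constant. Separating the terms with $l\in T$ gives
$$b_l=MF_l-Nc_lb_{l-1},$$
where $F_l$ involves only $c_1,\dots,c_{l-1}$ and $F_l(\infty)=\mu_{\{l+1,\dots,k\}}\ne0$.

Prescribe $b_l=F_l(\infty)\exp\psi_l$, with $\psi_l\in\mathcal{RH}_\infty$ chosen so that $b_l-MF_l=O(s^{-r})$. Since $\mathcal Z=\emptyset$, the function $c_l=(MF_l-b_l)/(Nb_{l-1})$ lies in $\mathcal H_\infty$. It is nonzero on $\mathcal P$, because $M$ vanishes there and $b_l$ does not. Finally, put $b=b_{k-1}$, $\ell_k=1$, and $\ell_i=0$ for $i>k$.

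*Step 2: Reduction to finitely many equations.* Choose conjugate-symmetric numbers $\tau_p\neq0$ with $\chi(p)=\epsilon^{m-1}\tau_p^m$. Introduce parameters $v=(v_p)_{p\in\mathcal P}$ with
$$v_p\in\mathbb C^{\mathcal I},\qquad v_{\bar p}=\overline{v_p},\qquad |v_p|\le R.$$
The radius $R$ is specified in Step 4 and does not depend on $\epsilon$. For $\eta\in\mathcal H_\infty$, set
$$c_i=\varphi_i+\ell_iM\eta\qquad(i\in\mathcal I),$$
where $\varphi_i\in\mathcal V$ satisfies $\varphi_i(p)=\tau_pv_{p,i}$. Thus $\|\varphi_i\|=O(\tau)$. By (3),
$$\frac{\chi_C-M^n}{N}=M^m(\xi_0-b\eta)+Q(\eta,v). \tag{12}$$
Here the first term is the value obtained on replacing $A_\epsilon$ by $A_0$ and every $\varphi_i$ by zero, and $Q$ is the difference. The function $\xi_0\in\mathcal H_\infty$ is fixed, and it vanishes if $k=1$.

Fix $R'$ and consider the ball $\|\eta\|\le R'\kappa$. Uniformly in $v$, the map $Q$ is Lipschitz in $\eta$ on this ball with constant $o(1)$, and
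$$\|Q\|\le B\tau+o(\kappa), \tag{13}$$
where $B$ does not depend on $R'$. We check the two cases.

- If $k=1$, then $Q$ is the sum of $-M^{n-1}\sum_ia_{ii}\varphi_i$, terms $c_i$ with coefficients $O(\epsilon)$, and terms $c_S$, $|S|\ge2$, with coefficients $O(\epsilon^{|S|-1})$. Both claims follow from $\epsilon\kappa\to0$.
- If $k\ge2$, then $\eta$ enters only through $c_k$. So $Q$ is affine in $\eta$, and both of its coefficients are $O(\epsilon+\tau)=o(1)$.

Multiplication by $M^m$ is an isometry of $\mathcal H_\infty$ whose range has finite codimension. It therefore has a bounded linear left inverse $\mathcal R$. Fix $R'$ large, and then take $\epsilon$ small. The map
$$\eta\mapsto b^{-1}\big(\xi_0+\mathcal R[Q(\eta,v)-\xi]\big)$$
is then a contraction of the ball into itself, uniformly in $v$. Its fixed point depends continuously on $v$. By (12), the corresponding $C$ satisfies
$$\mathcal R[(\chi_C-\chi)/N]=0,\qquad \|C\|=O(\kappa).$$
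It remains to choose $v$ so that $\chi_C-\chi$ vanishes to order $m$ on $\mathcal P$. Then $(\chi_C-\chi)/N=M^mF$ for some $F\in\mathcal H_\infty$, and applying $\mathcal R$ gives $F=0$.

*Step 3: Rescaling at a pole.* Put $s=p+\epsilon\tau_pt$ with $t\in\mathbb C$ and $|t|\le1$. All limits in this step are uniform in $t$ and $v$. Cauchy's estimate gives $c_i'=O(\kappa)$ near $p$. Since $\epsilon\kappa\to0$,
$$\frac{M(s)}{\epsilon\tau_p}\to M'(p)t,\qquad \frac{c_i(s)}{\tau_p}\to v_{p,i}\quad(i\in\mathcal I).$$
Consider a term of (3) in which $S$ omits $a$ elements of $\mathcal J$ and contains $l$ elements of $\mathcal I$. After division by $\chi(p)$, it is a bounded factor times
$$\frac{(\epsilon\tau_p)^{m+a-l}\,\tau_p^{\,l}\,\epsilon^{(l-1-a)_+}}{\epsilon^{m-1}\tau_p^m}=\tau_p^{\,a}\,\epsilon^{(a+1-l)_+}.$$
This tends to zero unless $a=0$ and $l\ge1$. Here we use that $a\ge1$ requires $k\ge2$, in which case $\tau\to0$. Consequently,
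$$\frac{\chi_C(s)}{\chi(p)}\to\sum_{l=1}^m\lambda_{p,l}\,q_l(v_p)\,t^{m-l},\qquad q_l(x):=\sum_{T\subseteq\mathcal I,\ |T|=l}\mu_{\mathcal J\cup T}\,x_T, \tag{14}$$
where $\lambda_{p,l}=c_{\mathcal J}(p)(-N(p))^{k-1+l}M'(p)^{m-l}\ne0$.

We also have $\chi(s)/\chi(p)\to1$. To see this, let $\Lambda$ be a holomorphic logarithm of $\|\chi\|/\chi$, so that $\Re\Lambda\ge0$. Since $\|\chi\|=O(\kappa)$, we have $\Re\Lambda(p)\le O(L)+m\ln(1/|\tau_p|)$. The Borel–Carathéodory inequality and $|\tau_p|\ln(1/|\tau_p|)\le1$ give
$$|\Lambda(s)-\Lambda(p)|=O\big(\epsilon|\tau_p|\,\Re\Lambda(p)\big)=O(\epsilon\kappa L)\to0 .$$

*Step 4: A degree argument.* For each pole with $\Im p>0$, take the first $m$ Taylor coefficients in $t$ of $(\chi_C-\chi)/\chi(p)$. Together they form a continuous map $\Gamma_\epsilon(v)$ between complex spaces of equal dimension. By Step 3 and Cauchy's formula, it converges uniformly to the polynomial map $\Gamma$ with components
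$$\lambda_{p,m}q_m(v_p)-1,\qquad \lambda_{p,l}\,q_l(v_p)\quad(1\le l<m).$$
The homogeneous polynomials $q_1,\dots,q_m$ have no common zero except the origin. Indeed, if $x\ne0$ has support $T$, then $q_{|T|}(x)=\mu_{\mathcal J\cup T}x_T\ne0$ by Assumption 3. Thus $\Gamma$ is a proper holomorphic self-map of a complex Euclidean space, and so it has positive Brouwer degree.

The map $\Gamma$ depends on neither $\epsilon$ nor $R$. We may therefore choose $R$ at the outset so that all its zeros satisfy $|v_p|<R$. For small $\epsilon$, the map $\Gamma_\epsilon$ has the same degree on this region, and hence has a zero. The conditions at the conjugate poles follow by symmetry, so $\chi_C=\chi$.

If $k=1$, equation (12) now reads $\xi=-M^nb\eta+Q$. Together with (13) and $\|C\|\le\|\eta\|+O(\tau)$, this gives (4). ∎

### B. Technical Results

Without the zero-free requirement, the problem defining $\gamma_r$ is a weighted sensitivity problem for a pure delay, of the kind studied in [11]. The value $2/\pi$ is the classical norm of the Volterra operator. We include a proof because we need the zero-free property.

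**Lemma 2.** *We have $0<\gamma_r<\infty$ and $\gamma_1=2/\pi$. The infimum defining $\gamma_r$ is unchanged if one also requires $d(w)\to0$ as $|w|\to\infty$.*

*Proof.* Choose $\psi\in\mathcal{RH}_\infty$ with $\psi(w)=w+O(w^r)$ at the origin. Then $\Phi=\exp(\psi(w)-w)$ defines an admissible $d$, so $\gamma_r<\infty$.

If $d$ is admissible, then $e^w(w^{-r}-d(w))$ is bounded on $\Re w\ge1$. By the Paley–Wiener theorem, the causal system with transfer function $d$ agrees with the $r$-fold integrator on the time interval $[0,1]$. So $\gamma_r$ is at least the norm of that integrator on $L^2[0,1]$, which is positive. For $r=1$, the input $\cos(\pi t/2)$ gives $\gamma_1\ge2/\pi$.

For the reverse inequality, let $a=\pi/2$ and
$$V(w):=\int_0^1e^{-wt}\cos(at)\,dt=\frac{w+ae^{-w}}{w^2+a^2}.$$
We have $V(0)=1/a$ and $wV(w)=1-\int_0^1e^{-wt}a\sin(at)\,dt$. Since $a\sin(at)$ is a probability density on $[0,1]$, the function $V$ has no CRHP zero. The choice $\Phi=e^{-w}/(aV)$ corresponds to
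$$d(w)=\frac{a-we^{-w}}{a(w+ae^{-w})}.$$
This $d$ is admissible and has modulus $1/a$ on the imaginary axis. Hence $\gamma_1=2/\pi$.

For the last claim, take $R>1$ and put $v=w/(1+Rw)$, so that $|v|\le1/R$ on the CRHP. Since $1+w=(1-(R-1)v)/(1-Rv)$, the function
$$\Psi(w):=\frac1{1+w}\exp\sum_{l=1}^{r-1}\frac{R^l-(R-1)^l}{l}\,v^l$$
equals $1+O(w^r)$ at the origin. It is zero-free, tends to zero at infinity, and satisfies $\|\Psi\|\le e^{r/R}$. For $t>0$, replacing $\Phi(w)$ by $\Phi(w)\Psi(tw)$ replaces an admissible $d$ by
$$d(w)\Psi(tw)+t^r\,\frac{1-\Psi(tw)}{(tw)^r}.$$
This function is admissible, tends to zero at infinity, and has norm at most $e^{r/R}\|d\|+O(t^r)$. Take $R$ large and then $t$ small. ∎
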